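# LOCALLY UNIFORM PRIORS WHEN THE ERRORS ARE ONLY ASYMPTOTICALLY NORMAL

Claude

*Autonomous unpublished manuscript*

Let $X_\sigma$ be an observation on $\theta\in\mathbb R^d$ whose standardized error $(X_\sigma-\theta)/\sigma$ has a density and tends to the standard normal law as $\sigma\to0$. For exactly normal errors on the line, Hartigan (1996) characterized the priors whose posterior is asymptotically $N(X_\sigma,\sigma^2)$ at a true value $\theta_0$. He left open the case of asymptotically normal errors, which we treat here.

When the error law may depend on $\theta$, there is a weakly convergent family for which no prior gives a normal limit. Under convergence in total variation, uniform in $\theta$ and weighted by a moment of order $k>d$, a proper prior gives the normal limit exactly when it is locally uniform. The bound on $k$ is sharp.

For location families, and for each moment order $k\ge0$, we determine the priors that give the normal limit for all errors converging (a) in total variation, (b) weakly and contiguously, (c) weakly. Each answer consists of a growth bound and a local condition on the rescaled prior. The local conditions are, respectively, pointwise convergence of its characteristic function, uniform convergence of its characteristic function, and convergence of double Riemann sums of its density.

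*Key words and phrases.* Bernstein–von Mises theorem, locally uniform prior, location family, contiguity, Riesz product.

## 1. Introduction.

Let $\theta\in\mathbb R^d$ have a prior $P$ that is finite on bounded sets and may be improper. Given $\theta$, let the error $(X_\sigma-\theta)/\sigma$ have a jointly measurable Lebesgue density $f_\sigma(w\mid\theta)$. The posterior distribution is then proportional to

$$f_\sigma\big((X_\sigma-\theta)/\sigma\mid\theta\big)\,P(d\theta).$$

Write $\phi$ for the $N(0,I)$ density. We say that $P$ *works* at $\theta_0$ for the family $f_\sigma$ if, when $\theta_0$ is true and $\sigma\to0$, the posterior is proper with probability tending to 1 and the posterior law of $(\theta-X_\sigma)/\sigma$ converges weakly to $N(0,I)$ in probability. Unless otherwise stated, $\theta_0=0$.

Theorem 1 of Hartigan (1996) concerns $d=1$ and $f_\sigma=\phi$. It says that $P$ works if and only if it is locally uniform and tail-bounded. His introduction records, without an answer, a referee's question: which priors work when the error only converges weakly to the normal? We answer this question for several classes of families, by finding the priors that work for every family in the class.

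A *location family* is one with $f_\sigma(w\mid\theta)=f_\sigma(w)$. Let $Z_\sigma$ have density $f_\sigma$, and let $\lambda$ be Lebesgue measure. The errors converge

- *weakly* if $Z_\sigma\Rightarrow N(0,I)$;
- *contiguously* if they converge weakly and $\mathbb P\{Z_\sigma\in A_\sigma\}\to0$ whenever $\lambda(A_\sigma)\to0$, as happens when the densities are uniformly bounded;
- *strongly* if $\int|f_\sigma-\phi|\to0$.

Each mode implies the one before it. The convergence has *order* $k\ge0$ if also $\mathbb E|Z_\sigma|^k\to\int|w|^k\phi(w)\,dw$, so order 0 is no restriction. For a general family, strong convergence of order $k$ will mean

$$\delta_\sigma=\sup_\theta\int(1+|w|)^k\,|f_\sigma(w\mid\theta)-\phi(w)|\,dw\to0.\tag{1}$$

Put $Q=[-1,1]^d$. All our conditions on the prior include $P(\sigma Q)>0$ for every $\sigma$. Define

$$\nu_\sigma(E)=2^dP(\sigma E)/P(\sigma Q),$$

and let $p_\sigma$ be the density of $\nu_\sigma$ where there is one. Let $P_\sigma$ be the prior law of $\theta/\sigma$ given $\theta\in\sigma Q$. There are three local conditions.

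- $P$ is *locally uniform* if $P_\sigma$ converges weakly to the uniform law on $Q$, that is, if the characteristic functions converge pointwise. For $d=1$ this is Hartigan's condition.
- $P$ is *Fourier uniform* if these characteristic functions converge uniformly on $\mathbb R^d$.
- Cut $U=[0,1]^d$ into $N=m^d$ equal cubes $U_1,\dots,U_N$. A prior with a density near 0 is *Riemann uniform* if $\lim_{m\to\infty}\limsup_{\sigma\to0}R_m(\sigma)=0$, where
$$R_m(\sigma)=\operatorname*{ess\,sup}_{a_i\in U_i,\ b_j\in U_j}\ \frac1{N^2}\sum_{i,j=1}^N|p_\sigma(a_i-b_j)-1|.$$

There are also two growth conditions. Each is required for some constant $C$ and all small $\sigma$.

- $P$ is *$k$-mass-bounded* if $\nu_\sigma(x+Q)\le C(1+|x|)^k$ for all $x$.
- $P$ is *$k$-density-bounded* if it has a density and $p_\sigma(x)\le C(1+|x|)^k$ for almost all $x$.

We prove that the priors working for all errors of order $k$ are exactly those in the following table.

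| Convergence | General families, uniformly in $\theta$ | Location families |
|---|---|---|
| strong | none if $k\le d$; if $k>d$, locally uniform with $\int(1+\lvert\theta\rvert)^{-k}dP<\infty$ | locally uniform and $k$-mass-bounded |
| contiguous | none | Fourier uniform and $k$-mass-bounded |
| weak | none | Riemann uniform and $k$-density-bounded |

For strong convergence of order $k>d$ and priors satisfying the integrability condition, local uniformity is necessary and sufficient for each single family. For a single weakly convergent location family, more priors may work than the table shows, and we do not describe them.

The usual Bernstein–von Mises theorem assumes a smooth likelihood and a prior density that is continuous and positive at $\theta_0$ [Walker (1969), van der Vaart (1998), Chapter 10]. Posteriors given an asymptotically normal statistic were studied by Doksum and Lo (1990) for location estimators, and by Clarke and Ghosh (1995) for the sample mean. These papers give sufficient conditions for priors with densities. The fact that a location structure carries weak convergence over to the posterior under a bounded continuous prior density goes back at least to Doksum and Lo. It is the simplest case of sufficiency in Theorem 3(c). We know of no earlier necessary conditions on the prior when the errors are only asymptotically normal.

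## 2. Families whose error law depends on the parameter.

For fixed $K\ge1$, the restriction of $\nu_\sigma$ to $KQ$ is $\nu_\sigma(KQ)$ times the dilation of $P_{K\sigma}$ by $K$. Also $\nu_\sigma(KQ)=2^d/P_{K\sigma}(Q/K)$. Hence local uniformity is equivalent to vague convergence of $\nu_\sigma$ to $\lambda$, and it implies

$$\gamma_\sigma=\nu_\sigma(KQ)/\lambda(KQ)\to1.\tag{2}$$

If $P$ is locally uniform and $k$-mass-bounded, vague convergence and the rapid decay of $\phi$ give, for bounded continuous $g$,

$$(g\phi)*\nu_\sigma(z)\to\int g\phi\qquad\text{uniformly on bounded sets of }z.\tag{3}$$

Put $Z=X_\sigma/\sigma$, $u=\theta/\sigma$ and $W=Z-u$. The posterior mean of $g(W)$ is $L_\sigma(g,Z)/L_\sigma(1,Z)$, where

$$L_\sigma(g,z)=\int g(z-u)\,f_\sigma(z-u\mid\sigma u)\,\nu_\sigma(du).$$

Since $\phi$ is symmetric, $P$ works exactly when this ratio tends in probability to $\int g\phi$ for every bounded continuous $g$.

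The following lemma is an application of Potter's bound [Bingham, Goldie and Teugels (1987)].

**LEMMA 1.** *Let $P$ be locally uniform and let $k>d$.*

(i) *If $\int(1+|\theta|)^{-k}dP<\infty$, then $S_\sigma=\int(1+|u|)^{-k}\nu_\sigma(du)$ is bounded as $\sigma\to0$. In particular, $P$ is $k$-mass-bounded.*

(ii) *If $\int\phi(\theta/\sigma_0)\,dP<\infty$ for some $\sigma_0$, then $\lim_{K\to\infty}\limsup_{\sigma\to0}\int_{|u|\ge K}\phi\,d\nu_\sigma=0$.*

PROOF. Fix $\beta$ with $d<\beta<k$. By (2) there is $r>0$ such that $P(2sQ)\le2^\beta P(sQ)$ for $s\le r$. Iteration gives

$$\nu_\sigma(tQ)\le Ct^\beta\quad(1\le t\le r/\sigma),\qquad P(\sigma Q)\ge c\sigma^\beta.$$

Summing over dyadic shells shows that $(r/\sigma)Q$ makes a bounded contribution to $S_\sigma$. The rest of $S_\sigma$ is at most $C\sigma^{k-\beta}\int_{\theta\notin rQ}|\theta|^{-k}dP$. This proves (i), since $\nu_\sigma(x+Q)\le C(1+|x|)^kS_\sigma$.

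In (ii), the contribution of $(r/\sigma)Q$ is at most $C\sup_{|u|\ge K}(1+|u|)^k\phi(u)$. For $\theta\notin rQ$ and $\sigma<\sigma_0$,

$$\phi(\theta/\sigma)\le\phi(\theta/\sigma_0)\exp\{-r^2(\sigma^{-2}-\sigma_0^{-2})/2\}.$$

The exponential factor is $o(\sigma^\beta)$, so the remaining contribution tends to 0. □

For $d=1$, the conclusion of (ii) is tail-boundedness. That condition can therefore be deleted from Hartigan's theorem whenever the posterior is proper for one $\sigma$ and one observation.

**THEOREM 1.** (a) *Let $k>d$, let the family satisfy (1), and let $\int(1+|\theta|)^{-k}dP<\infty$. Then $P$ works if and only if it is locally uniform.*

(b) *If $0\le k\le d$, or if $\int(1+|\theta|)^{-k}dP=\infty$, then $P$ fails to work for some family satisfying (1).*

PROOF. *Necessity in* (a). This part uses only (1) with $k=0$, and no integrability of $P$.

Suppose that $P$ works. The posterior of $u$ is then within $o_p(1)$ of $N(Z,I)$ in Prokhorov distance, so $P(\sigma Q)>0$. Take a sequence $\sigma\to0$ along which $P_\sigma\Rightarrow\rho$. For $g$ continuous on $Q$,

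$$\int\Big|\int g(u)\{f_\sigma(z-u\mid\sigma u)-\phi(z-u)\}P_\sigma(du)\Big|\,dz\le\delta_\sigma\sup|g|\to0.$$

The law of $Z$ tends to $N(0,I)$ in total variation. The posterior mean of $g(u)$ given $u\in Q$ is therefore $G_\rho(Z)+o_p(1)$, where

$$G_\rho(z)=\frac{\int g(u)\phi(z-u)\rho(du)}{\int\phi(z-u)\rho(du)}.$$

Because $P$ works, this posterior mean is also $G_{\rho_0}(Z)+o_p(1)$, where $\rho_0$ is uniform on $Q$. The continuous functions $G_\rho$ and $G_{\rho_0}$ must coincide. Taking $z=0$ and varying $g$ gives $\rho=\rho_0$.

*Sufficiency in* (a). If $|z|\le M$, then $1+|u|\le(1+M)(1+|z-u|)$. Thus, for bounded continuous $g$,

$$\int_{|z|\le M}|L_\sigma(g,z)-(g\phi)*\nu_\sigma(z)|\,dz\le(1+M)^k\,\delta_\sigma S_\sigma\sup|g|.$$

The right side tends to 0 by Lemma 1. By (3) and the convergence of $Z$ in total variation, $L_\sigma(g,Z)\to\int g\phi$ in probability. This includes $g=1$, so $P$ works.

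*Proof of* (b). If $P$ is not locally uniform, it fails for normal errors. Otherwise there are radii $r_\sigma<\infty$ with

$$\omega_\sigma=\int_{|u|\le r_\sigma}(1+|u|)^{-k}\nu_\sigma(du)\to\infty.$$

When $k\le d$ this follows from vague convergence. In the other case it follows from $S_\sigma=\infty$. For small $\sigma$, set

$$f_\sigma(w\mid\sigma u)=\{1-\varepsilon_\sigma(u)\}\phi(w)+\varepsilon_\sigma(u)\phi(w+u),\qquad \varepsilon_\sigma(u)=\frac{1\{|u|\le r_\sigma\}}{\omega_\sigma^{1/2}(1+|u|)^k}.$$

Then $\delta_\sigma=O(\omega_\sigma^{-1/2})$, so (1) holds. We have $L_\sigma(1,z)\ge\phi(z)\omega_\sigma^{1/2}$. For compactly supported $g$, however, $L_\sigma(g,z)$ is bounded on bounded sets of $z$. The posterior mean of every such $g(W)$ therefore tends to 0. □

Without strong convergence, the fine structure of $X_\sigma$ may carry information that no prior can cancel.

**THEOREM 2.** *There is a family with $f_\sigma(w\mid\theta)\le3\phi(w)$, whose error distribution functions converge to the standard normal one uniformly in $\theta$, for which no prior works at any $\theta_0$.*

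PROOF. Let $s(t)=(-1)^{\lfloor t\rfloor}$, and give $X_\sigma$ the density

$$c_\sigma(\theta)\,\sigma^{-d}\phi\big((x-\theta)/\sigma\big)\big\{1+\tfrac12\sin(\theta_1/\sigma)\,s(x_1/\sigma^2)\big\}.$$

The normalizing constant $c_\sigma(\theta)$ lies in $[2/3,2]$, so $\phi/3\le f_\sigma\le3\phi$. The function $s$ is periodic with mean zero. By the Riemann–Lebesgue lemma, $c_\sigma\to1$ and the error distribution functions converge, both uniformly in $\theta$.

Suppose that $P$ works at $\theta_0$, and write $x=\theta_0+\sigma z$ and $\theta=\theta_0+\sigma u$. Each value of $s(x_1/\sigma^2)$ occurs, together with $|z|\le1$, with probability bounded away from 0. We can therefore choose points $z_\sigma^\pm$ in the unit ball, giving the signs $\pm$, at which the posteriors $\pi_\sigma^\pm$ of $u$ are within $o(1)$ of $N(z_\sigma^\pm,I)$.

Put $t_\sigma=\theta_{0,1}/\sigma$. By Bayes' formula, the two measures

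$$\frac{\pi_\sigma^\pm(du)}{\phi(z_\sigma^\pm-u)\{1\pm\frac12\sin(t_\sigma+u_1)\}}$$

are proportional. Pass to a sequence along which $z_\sigma^\pm$ converge and $t_\sigma\to t$ modulo $2\pi$. The vague limits of the two measures are $du/\{1\pm\frac12\sin(t+u_1)\}$. These are nonzero and not proportional, a contradiction. □

This family converges contiguously and with all moments. Theorems 1 and 2 thus give the column of the table for general families.

## 3. Necessary and sufficient conditions in location families.

**THEOREM 3.** *Let $d\ge1$ and $k\ge0$. A prior $P$ works for every location family whose errors converge with order $k$*

(a) *strongly, if and only if $P$ is locally uniform and $k$-mass-bounded;*

(b) *contiguously, if and only if $P$ is Fourier uniform and $k$-mass-bounded;*

(c) *weakly, if and only if $P$ is Riemann uniform and $k$-density-bounded.*

PROOF OF SUFFICIENCY. Here $L_\sigma(g,\cdot)=(gf_\sigma)*\nu_\sigma$, and $Z$ has density $f_\sigma$.

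We first note that Riemann uniformity implies Fourier uniformity. Average over the points $a_i,b_j$ in the definition of $R_m$. This gives $\mathbb E|p_\sigma(A-B)-1|\to0$ for independent $A,B$ uniform on $U$. Hence $p_\sigma\to1$ in measure on $Q$, and Scheffé's lemma shows that $P_\sigma$ converges in total variation. In particular, $P$ is locally uniform in all three cases.

It is enough to prove the two statements

$$\lim_{K\to\infty}\limsup_{\sigma\to0}\mathbb P\{L_\sigma(1_{|w|>K},Z)>\varepsilon\}=0\quad\text{for each }\varepsilon>0,\tag{4}$$

$$L_\sigma(g,Z)\to\int g\phi\quad\text{in probability, for continuous compactly supported }g.\tag{5}$$

Together they extend (5) to all bounded continuous $g$, including $g=1$. Convergence of order $k$ gives

$$\lim_{K\to\infty}\limsup_{\sigma\to0}\int_{|w|>K}(1+|w|)^kf_\sigma(w)\,dw=0.\tag{6}$$

*Cases* (a) *and* (b). Since $\lambda\{f_\sigma>M\}\le1/M$, contiguity gives $\lim_M\limsup_\sigma\int(f_\sigma-M)_+=0$. For any Borel set $A$,

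$$\mathbb P\{Z\in A\}\le\mathbb P\{|Z|>M\}+\int(f_\sigma-M)_++M\lambda\{z\in A:|z|\le M\}.$$

We may therefore replace the law of $Z$ by Lebesgue measure on an arbitrary fixed ball. By Fubini's theorem and mass-boundedness, every function $e$ satisfies

$$\int_{|z|\le M}|e|*\nu_\sigma(z)\,dz=\int|e(w)|\,\nu_\sigma\{u:|u+w|\le M\}\,dw\le C_M\int(1+|w|)^k|e(w)|\,dw.\tag{7}$$

Now (4) follows from (6) and (7). In case (a), statement (5) follows from (3) and from (7) with $e=g(f_\sigma-\phi)$.

In case (b), split $gf_\sigma=e+r$, where $e=g\min(f_\sigma,M')$. Fix $M$, and choose $K\ge1$ so that $z-w\in KQ$ whenever $|z|\le M$ and $g(w)\ne0$. Let $\mu_\sigma$ be the restriction of $\nu_\sigma-\lambda$ to $KQ$. For $|z|\le M$,

$$L_\sigma(g,z)-\int gf_\sigma=e*\mu_\sigma(z)+r*\nu_\sigma(z)-\int r.$$

Fourier uniformity at scale $K\sigma$, together with (2), gives $\sup_\xi|\hat\mu_\sigma(\xi)|\to0$. By Plancherel's theorem,

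$$\|e*\mu_\sigma\|_2\le\sqrt{M'}\,\sup|g|\,\sup|\hat\mu_\sigma|\to0.$$

By (7), the other two terms have $L^1$ norm on the ball at most $C\int(f_\sigma-M')_+$, with $C$ independent of $M'$. Let $\sigma\to0$ and then $M'\to\infty$. Since $\int gf_\sigma\to\int g\phi$, we obtain (5).

*Case* (c). Density-boundedness gives

$$L_\sigma(1_{|w|>K},z)\le C(1+|z|)^k\int_{|w|>K}(1+|w|)^kf_\sigma(w)\,dw,$$

so (4) follows from (6).

For (5), take $K\ge1$ so large that $g$ vanishes outside $V=(K/2)Q$. Let $Z'$ be an independent copy of $Z$. Then

$$\mathbb E\Big[\Big|L_\sigma(g,Z)-\int gf_\sigma\Big|;\,Z\in V\Big]\le\sup|g|\;\mathbb E\big[|p_\sigma(Z-Z')-1|;\,Z,Z'\in V\big].$$

Cut $V$ into $N=m^d$ equal cubes. For fixed $m$ and small $\sigma$, each has probability at most $K^d/N$, by weak convergence. Draw independent points $Z_i,Z_i'$ from the conditional law of $Z$ on the $i$th cube, using the uniform law if that cube has probability 0. These points have a joint density, and $p_\sigma(Ku)=\gamma_\sigma p_{K\sigma}(u)$. The last expectation is therefore at most

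$$K^{2d}\,\mathbb E\,\frac1{N^2}\sum_{i,j}|p_\sigma(Z_i-Z_j')-1|\le K^{2d}\{\gamma_\sigma R_m(K\sigma)+|\gamma_\sigma-1|\}.$$

Letting $\sigma\to0$, then $m\to\infty$, then $K\to\infty$ proves (5). □

PROOF OF NECESSITY. In each case $P$ works for normal errors, so it is locally uniform by the first part of the proof of Theorem 1. We will specify errors only along a decreasing sequence $\sigma_n\to0$, taking $f_\sigma=\phi$ elsewhere. A subscript $n$ stands for $\sigma_n$.

*Step 1: mass-boundedness, in all three cases.* Suppose that

$$\omega_n=\nu_n(x_n+Q)/(1+|x_n|)^k\to\infty.$$

Put

$$f_n=(1-\varepsilon_n)\phi+\varepsilon_n\phi(\cdot+x_n),\qquad\varepsilon_n=\omega_n^{-1/2}(1+|x_n|)^{-k}.$$

These errors converge strongly with order $k$. On bounded sets of $z$ we have $L_n(1,z)\ge c\,\omega_n^{1/2}$, while $L_n(g,z)$ is bounded for compactly supported $g$. Thus $P$ does not work, a contradiction. This completes (a), and (3) is available from now on.

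*Step 2: perturbations on one cube.* Call a sequence of probability densities $e_n$ on $U$ *equidistributed* if it converges weakly to the uniform density $1_U$. For such a sequence put

$$f_n=\phi+\kappa(e_n-1_U),\qquad\kappa=\tfrac12\min_U\phi.\tag{8}$$

Then $f_n\ge\phi/2+\kappa e_n$. These errors converge weakly with every order, and they converge contiguously if the $e_n$ are uniformly bounded. We claim that if $P$ works for them, then

$$f_n*\nu_n(Z)\to1\quad\text{and}\quad e_n*\nu_n(Z)\to1\quad\text{in probability, for }Z\sim f_n.\tag{9}$$

Take a nonzero continuous $g\ge0$ with compact support disjoint from $U$. Then $gf_n=g\phi$, so (3) gives $L_n(g,Z)\to\int g\phi>0$. The ratio $L_n(g,Z)/L_n(1,Z)$ has the same limit, which proves the first assertion. The second follows from

$$f_n*\nu_n(z)=\phi*\nu_n(z)-\kappa\,\nu_n(z-U)+\kappa\,e_n*\nu_n(z),$$

because $\phi*\nu_n(z)$ and $\nu_n(z-U)$ tend to 1 uniformly on bounded sets.

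*Step 3: Fourier uniformity in case* (b). The characteristic functions of $P_\sigma$ converge uniformly on bounded sets, and their limit vanishes at infinity. It therefore suffices to show that $\hat P_{\sigma_n/2}(\xi_n)\to0$ whenever $|\xi_n|\to\infty$.

For $t=0$ and for $t=\pi/2$, let $e_n$ be proportional to $1_U(w)\{1+\cos(2\xi_n\cdot w+t)\}$. These densities are bounded and equidistributed, and their normalizing constants tend to 1. Since $f_n\ge\phi/2$, (9) gives $e_n*\nu_n\to1$ in Lebesgue measure on bounded sets. Subtract $\nu_n(z-U)$ and combine the two values of $t$. It follows that

$$F_n(z)=\int_{z-U}e^{2i\xi_n\cdot u}\,\nu_n(du)\to0$$

in measure on bounded sets.

Choose $z_n\to z_0=(\frac12,\dots,\frac12)$ with $F_n(z_n)\to0$. The symmetric difference of $z_n-U$ and $z_0-U=Q/2$ has $\nu_n$-measure tending to 0. Hence

$$F_n(z_0)=\nu_n(Q/2)\,\hat P_{\sigma_n/2}(\xi_n)\to0.$$

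Since $\nu_n(Q/2)\to1$, this completes (b).

*Step 4: density-boundedness in case* (c). Suppose that it fails. Then there are $\sigma_n\to0$ and $\omega_n\to\infty$ such that $\nu_n$ is not dominated by $\omega_n(1+|x|)^k\,dx$.

Choose $N_n=m_n^d\to\infty$ with $N_n^2/\omega_n\to0$. There is a cube $J_n$, with some centre $x_n$ and side $\ell_n<1/m_n$, such that

$$\nu_n(J_n)>\omega_n(1+|x_n|)^k\ell_n^d.$$

Indeed, the opposite inequality for all small cubes would give the domination.

Let $c_1,\dots,c_{N_n}$ be the centres of the cells $U_i$. Let $e_n$ be the average of the uniform densities on the cubes of side $\ell_n$ centred at the $c_i$. Let $s_n$ be the corresponding average for the cubes of side $2\ell_n$ centred at the $c_i-x_n$. The sequence $e_n$ is equidistributed. If $z$ is in the support of $e_n$, then $z-J_n$ lies in one of the cubes used for $s_n$. Therefore

$$s_n*\nu_n(z)\ge\frac{\nu_n(J_n)}{N_n(2\ell_n)^d}\ge\frac{\omega_n(1+|x_n|)^k}{2^dN_n}.$$

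With $f_n$ as in (8), define

$$\tilde f_n=(1-\varepsilon_n)f_n+\varepsilon_ns_n,\qquad\varepsilon_n=N_n^{-1}(1+|x_n|)^{-k}.$$

These errors converge weakly with order $k$. Let $A_n\sim e_n$. Then (9) gives $f_n*\nu_n(A_n)\to1$ in probability, whereas

$$\varepsilon_n\,s_n*\nu_n(A_n)\ge2^{-d}\omega_n/N_n^2\to\infty.$$

Also $\tilde f_n\ge(1-\varepsilon_n)\kappa e_n$. So, with probability at least $\kappa-o(1)$ under $\tilde f_n$, the posterior of $W$ puts mass $1-o(1)$ on the support of $s_n$. That support lies in a cube of side 2, which rules out a normal limit.

*Step 5: cancellation in case* (c). Fix any sequence $\sigma_n\to0$, and put $h_n=p_n-1$. By Step 4 we may assume that $|h_n|\le M$ on $Q$.

Let $e_n$ and $e_n'$ be equidistributed, and let $A_n\sim e_n$ and $B_n\sim e_n'$ be independent. Apply (9) first to $e_n$ and then to $(e_n+e_n')/2$. In both applications the error density is at least $\kappa e_n/2$. Subtraction gives $e_n'*\nu_n(A_n)\to1$ in probability. By bounded convergence,

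$$\mathbb E|e_n'*h_n(A_n)|\to0,\qquad\text{and in particular}\qquad\mathbb E\,h_n(A_n-B_n)\to0.\tag{10}$$

We strengthen this to

$$D_n=\sup_{|\alpha|\le1,\ |\beta|\le1}\big|\mathbb E\,\alpha(A_n)\beta(B_n)h_n(A_n-B_n)\big|\to0,\tag{11}$$

where the supremum is over Borel functions. It suffices to show that $\mathbb E|(\beta_ne_n')*h_n(A_n)|\to0$ whenever $0\le\beta_n\le1$.

Passing to a subsequence, we may assume that $\beta_ne_n'$ converges weakly to a function $\psi$ with $0\le\psi\le1_U$. After division by constants tending to 1, the functions $\beta_ne_n'+1_U-\psi$ form an equidistributed sequence. Thus (10) applies to them in place of $e_n'$.

It remains to remove the term $(1_U-\psi)*h_n$, which tends to 0 uniformly on $U$. To see this, note that boundedness and vague convergence give $h_n\to0$ weak-star in $L^\infty(Q)$. Moreover the functions $(1_U-\psi)(z-\cdot)$, $z\in U$, form a compact subset of $L^1(Q)$. This proves (11).

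*Step 6: Riemann uniformity in case* (c). We will twice use the following smoothing operation, for fixed $n$ and $m$.

Any set of tuples $(a_i,b_j)$ of positive measure contains a tuple whose points are interior to their cells and whose differences $a_i-b_j$ are all Lebesgue points of $h_n$. Spread mass $1/N$ uniformly over a very small cube about each point. This produces densities $e,e'$ that give mass $1/N$ to every cell. For independent $A\sim e$ and $B\sim e'$, the expectations $\mathbb Eh_n(A-B)$ and $\mathbb E|h_n(A-B)|$ are as close as desired to

$$N^{-2}\sum_{i,j}h_n(a_i-b_j)\qquad\text{and}\qquad N^{-2}\sum_{i,j}|h_n(a_i-b_j)|.$$

When $m\to\infty$, densities produced in this way are equidistributed.

Suppose that $P$ is not Riemann uniform. Then $R_{m_n}(\sigma_n)>\varepsilon$ for some $\varepsilon>0$, $m_n\to\infty$ and $\sigma_n\to0$. Smoothing gives equidistributed $e_n,e_n'$ with

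$$\mathbb E|h_n(A_n-B_n)|>\varepsilon.$$

This does not yet contradict (10), because the signs may cancel. We will select points at which they do not. The selection combines a Riesz product [Zygmund (1959)] with the counting argument for quasi-random graphs [Chung, Graham and Wilson (1989)]. The quantity $D_n$ is a version of the cut norm of Frieze and Kannan (1999).

Fix $m$, and let $N=m^d$. Draw independent points $A^i$ and $B^j$ from the conditional laws of $A_n$ on $U_i$ and of $B_n$ on $U_j$. The conditioning events have probabilities tending to $1/N$. Put

$$H_{ij}=h_n(A^i-B^j)/M,\qquad\bar H=N^{-2}\sum_{i,j}H_{ij},\qquad\Pi=\prod_{i,j}(1+H_{ij})\ge0.$$

Consider a monomial in these variables in which some $H_{ij}$ appears exactly once. Condition on all the points except $A^i$ and $B^j$. The other factors then form a product $\alpha(A^i)\beta(B^j)$ with $|\alpha|,|\beta|\le1$. The expectation of the monomial is therefore $O(N^2D_n)$, which tends to 0 by (11).

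Every term in the expansion of $\Pi$ is of this kind, except the constant 1. Every term in the expansion of $\Pi H_{ij}$ is of this kind, except $H_{ij}^2$. Thus $\mathbb E\Pi\to1$ as $n\to\infty$, and

$$\mathbb E\,\Pi\bar H=\frac1{N^2}\sum_{i,j}\mathbb EH_{ij}^2+o(1)=\frac{\mathbb E\,h_n(A_n-B_n)^2}{M^2}+o(1)\ge\frac{\varepsilon^2}{M^2}+o(1).$$

Since $\Pi\ge0$, for all large $n$ the event $\bar H>\varepsilon^2/(2M^2)$ has positive probability. The points have a joint density, so this event is a set of tuples of positive measure. Smoothing one of them gives densities with mass $1/N$ in every cell and

$$\mathbb E\,h_n(A-B)>\varepsilon^2/(2M).$$

Do this for each $m$, with $n=n(m)$ increasing. The resulting densities are equidistributed, and they contradict (10). □

The errors in Step 1 are mixtures of two normals, and those in Step 3 have bounded densities. Part (a) is therefore unchanged if the densities must also converge uniformly. Part (b) is unchanged if contiguity is replaced by uniform boundedness of the densities.

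## 4. Priors that separate the conditions.

A bounded density that is continuous and positive at $\theta_0$ is Riemann uniform and 0-density-bounded. It therefore works for every weakly convergent location family. The remaining examples have $d=1$.

*An unbounded density.* Consider the arcsine prior on $[0,1]$ at $\theta_0=1/2$. It satisfies all three local conditions. The interval $[0,\sigma]$ has mass of order $\sigma^{1/2}$, so the prior is $k$-mass-bounded exactly when $k\ge1/2$. It is never $k$-density-bounded. Continuity and positivity at $\theta_0$ are thus insufficient under weak convergence, whatever the moment order.

*Discrete priors.* The characteristic function of a discrete law is almost periodic, so it returns arbitrarily close to 1 at arbitrarily high frequencies. No discrete prior is Fourier uniform. Every discrete prior therefore fails for some weakly convergent location family with bounded densities.

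Hartigan's binary fraction prior gives mass $2^{-n}/\{n(n+1)\}$ to each $j/2^n\in(-1,1)$ with $j$ odd. It is locally uniform at 0 by his Theorem 2, so Lemma 1 shows that it is $k$-mass-bounded for $k>1$. It has an atom at $1/2$ and satisfies $P[-\sigma,\sigma]=o(\sigma)$, so it is not $k$-mass-bounded for $k\le1$. Hence it works at 0 for all strongly convergent errors of order $k$ if and only if $k>1$.

*A Lebesgue point is not enough.* Let $P$ have density $1+1_E$ on $[-1,1]$, where

$$E=\bigcup_{n\ge2}\ \bigcup_{1\le|j|\le n}\Big[\frac{j}{n2^n}-8^{-n},\ \frac{j}{n2^n}+8^{-n}\Big].$$

The $n$th piece has measure at most $4n8^{-n}$ and lies at distance at least $2^{-n-1}/n$ from 0. Its contribution to $\lambda(E\cap[-r,r])/r$ is at most $8n^24^{-n}$, and vanishes for small $r$. Thus $E$ has density zero at 0, and $P_\sigma$ converges in total variation. The prior is also 0-density-bounded, so it works for all contiguously convergent location families.

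Now let $\sigma=2^{-n}$ with $n>2m$. Take $a_i$ and $b_i$ very near a multiple of $1/n$ interior to $U_i$. Then $\sigma(a_i-b_j)\in E$ for all $i\ne j$, so $\limsup_\sigma R_m(\sigma)\ge1-1/m$. The prior fails for some weakly convergent location family.

*Ordinary Riemann sums would demand too much.* For $l\ge2$, choose rationally independent points $t_l\in(1/(l+1),1/l)$. Choose decreasing $\eta_l\in(0,2^{-l}]$ so that $4\eta_l$ is less than every nonzero value of $|t_a+t_b-t_c-t_e|$ with indices at most $l^2$. Let $P$ have density $1+1_E$ on $[-1,1]$, where now

$$E=\bigcup_l[t_l-\eta_l,\,t_l+\eta_l].$$

This set has density zero at 0. For small $\sigma$ it meets each $\sigma U_i$ in positive measure. Hence the essential supremum of the single sums $m^{-1}\sum_i|p_\sigma(a_i)-1|$ tends to 1.

Nevertheless $P$ is Riemann uniform. Fix $m$, and form a bipartite graph by joining $i$ to $j$ when $|i-j|\ge2$ and $\sigma(a_i-b_j)\in E$. The points $t_l$ involved have indices between $c/\sigma$ and $Cm/\sigma$. For small $\sigma$, the choice of $\eta_l$ shows that a four-cycle on $i,i',j,j'$ forces an exact relation $t_a+t_b=t_c+t_e$. By rational independence the relation is trivial. So either $a_i-a_{i'}$ or $b_j-b_{j'}$ is exponentially small in $1/\sigma$, and the corresponding cells are adjacent.

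Splitting by the parities of $i$ and $j$ leaves four graphs without four-cycles. A bipartite graph on $m+m$ vertices without four-cycles has $O(m^{3/2})$ edges [Kővári, Sós and Turán (1954)]. Only $O(m)$ pairs have $|i-j|\le1$. Therefore $\limsup_\sigma R_m(\sigma)=O(m^{-1/2})$. By Theorem 3(c), this prior works for every weakly convergent location family, although its ordinary Riemann sums do not converge.
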